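\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\bP}{\bm P}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cvx}{\mathcal K}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Localized Generalization Bounds in the Critical Dimension\\ via Bounded Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport-based generalization bounds become more informative when the global regularity of the learned function is replaced by an average of its local regularity. We ask whether this replacement costs anything in the rate. For functions with $s$ derivatives, the difficult case is the critical dimension $d=2s$, where all scales contribute equally. For Lipschitz functions in the plane there is a cost: by the theorems of Ajtai--Koml\'os--Tusn\'ady and Leighton--Shor, a factor $(\log N)^{1/2}$ becomes $(\log N)^{3/4}$. We prove that this happens for no other integer $s$. For all $s\ge2$ and every data distribution, the generalization gap is of order at most $\sqrt{\log N/N}$ times an \emph{average} of local smoothness constants, over a partition that may be chosen \emph{after training}. The rate is optimal even under a global smoothness bound. The proof reroutes a log-correlated flow, without changing its divergence, so that its maximum is of the order of its typical value. As applications in dimension four, we determine the uniform convergence rate of convex Lipschitz functions and show that least squares over this class misses the minimax rate.
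\end{abstract}

\section{Introduction}

A learned function is rarely equally regular everywhere. It may bend sharply near a decision boundary and be almost affine elsewhere. Hou, Kassraie, Kratsios, Krause and Rothfuss (2023) turned this observation into a generalization bound. They partition the data space, transport the empirical measure to the population measure inside each part, and charge each part for its own smoothness constant. For a partition $\bP$ and $N$ samples, their bound pays an additional term $\sqrt{|\bP|/N}$. It also retains a global regularity constant, and $\bP$ must be fixed in advance.

This raises the question of whether localization has an intrinsic price. Can an \emph{average} of local smoothness constants certify the same rate as their \emph{maximum}?

Consider functions with $s$ derivatives in dimension $d$. If $d\ne2s$, the error is dominated by the coarsest or the finest scale, and chaining gives a positive answer. If $d=2s$, there are about $\log N$ equally important scales. Under a global smoothness bound their contributions partly cancel, which leads to the rate $\sqrt{\log N/N}$. Under an average bound, the learner can concentrate its irregularity at the rare locations where the scales fail to cancel. For $s=1$ this strategy succeeds. The exponent of the logarithm rises from $1/2$ (Ajtai, Koml\'os and Tusn\'ady, 1984) to $3/4$ (Shor, 1986; Leighton and Shor, 1989).

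We show that for every $s\ge2$ it gains only a constant factor. The resulting bound (Theorem~\ref{thm:gen}) has three properties. 1) It holds for every distribution and all dyadic partitions at once, with weights computed from the sample. 2) It involves no global smoothness constant, and the total weight stays bounded for up to order $N/\log N$ parts. 3) Its rate is the optimal rate for globally smooth functions.

Average smoothness also covers classes that satisfy no pointwise smoothness bound. Convex Lipschitz functions have integrable Hessians, and their critical dimension is four. There we obtain the exact order of the empirical process and the exact worst-case risk of least squares.

\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:bound} sets up the problem and states the generalization bound.
\item Section~\ref{sec:props} shows that its rate is optimal and treats the other pairs $(s,d)$.
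\item Section~\ref{sec:convex} gives the applications to convex functions.
\item Section~\ref{sec:main} presents the two results underlying the bound: a multiplier inequality (Theorem~\ref{thm:mult}) and the existence of bounded flows (Theorem~\ref{thm:flow}). Full proofs are in the appendices.
\end{itemize}

\section{Related Work}

Partitions of the data space also underlie the robustness bounds of Xu and Mannor (2012), Kawaguchi et al.\ (2022) and Than et al.\ (2024). Ashlagi et al.\ (2021) and Hanneke et al.\ (2023) study average smoothness of order at most one on metric spaces. For higher orders, Hou et al.\ (2023) rely on Kloeckner (2020), whose rate at $d=2s$ is $\log N/\sqrt N$; see also Schreuder (2020). Under a global bound, or an $L^2$ bound on the $s$-th derivatives, the Fourier method of Bobkov and Ledoux (2021) readily improves this to $\sqrt{\log N/N}$. Our contribution is to reach that rate under an $L^1$ bound, which is what localization requires.

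The case $s=1$, $d=2$ is the subject of random matching theory (Talagrand, 2021). Ding and Wirth (2023) prove a Gaussian form of the Leighton--Shor theorem. Recent refinements of the planar theory include Armegioiu et al.\ (2026) and Cheng et al.\ (2026). We are not aware of an earlier determination of the corresponding logarithmic exponent for any $s\ge2$.

Bourgain and Brezis (2003) constructed bounded solutions of divergence equations by a nonlinear multiscale procedure, for deterministic data in $L^d$. Our data are random and rougher, and the construction is different. The device of adding each new scale orthogonally to the preceding ones goes back to Nash (1954). Tao (2021) uses it to obtain square-root growth in the number of scales. Our lower bound for smooth functions adapts the stopping argument of Ajtai et al.\ (1984).

For convex regression, least squares attains the minimax exponent when $d\le3$ and misses it when $d\ge5$ (Bal\'azs et al., 2015; Han and Wellner, 2016; Kur et al., 2024). At $d=4$, the entropy estimate of Bronshtein (1976) gives the upper bound $\log N/\sqrt N$, against a minimax rate of $N^{-1/2}$. This does not decide whether least squares loses anything. The same logarithm appears in the estimation of quadratic transport costs (Chizat et al., 2020).

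\section{A Localized Bound in the Critical Dimension}\label{sec:bound}

Let $(X_i,Y_i)_{i\le N}$, $N\ge3$, be independent samples from a distribution $\mu$ on $\X\times\mathcal Y$. The expected and empirical risks of a predictor $f$ are
\[
\mathfrak R(f)=\E\,\ell(f(X),Y),\qquad \hat{\mathfrak R}(f)=\frac1N\sum_{i\le N}\ell(f(X_i),Y_i).
\]
We also write $\mu$ for the marginal on $\X$, and $\mu^N$ for the empirical measure of the inputs.

\begin{assumption}\label{as:domain}
The input domain is $\X=[0,1)^d$. The distribution $\mu$ is arbitrary.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss $\ell:\R\times\mathcal Y\to[0,1]$ is measurable and $L_\ell$-Lipschitz in its first argument.
\end{assumption}

Throughout, $s\ge1$ is an integer, $C^s=C^s(\R^d)$, and $|\nabla^sf|$ is the Euclidean norm of the tensor of $s$-th derivatives. The local smoothness of $f$ on $P\subset\X$ is
\[
\Lip_s(f|P)=\sup_{x\in P}|\nabla^sf(x)|.
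\]
We write $\|f\|_{L^1}=\int_\X|f|\,dx$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $c,C>0$ depend only on $d$ and $s$ unless stated otherwise.

A dyadic cube $Q\subset\X$ of level $j$ is half-open with side $2^{-j}$. Its volume is $|Q|$, and $N_Q$ is the number of inputs it contains. A \emph{dyadic partition} is a finite partition of $\X$ into dyadic cubes, possibly of different levels. It is a \emph{grid} if all the levels agree. Given $\delta\in(0,1)$, set
\begin{equation}\label{eq:weights}
\lambda=\log\frac N\delta,\qquad
w_P=|P|\max_{Q\supseteq P}\sqrt{\frac{N_Q+\lambda}{N|Q|}},
\end{equation}
where the maximum runs over dyadic cubes.

\begin{theorem}[Generalization error of smooth estimators]\label{thm:gen}
Let $d=2s\ge4$, and suppose Assumptions~\ref{as:domain} and~\ref{as:loss} hold. With probability at least $1-\delta$, simultaneously for all $f\in C^s$ and all dyadic partitions $\bP$,
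\[
|\mathfrak R(f)-\hat{\mathfrak R}(f)|\le \frac{C\lambda^{1/2}}{\sqrt N}
\Big(1+L_\ell\|f\|_{L^1}+L_\ell\sum_{P\in\bP}w_P\,\Lip_s(f|P)\Big).
\]
The weights always satisfy $\sum_{P\in\bP}w_P\le2+\sqrt{\lambda|\bP|/N}$.
\end{theorem}

Both $f$ and $\bP$ may depend on the data. For any partition with at most $N/\lambda$ parts, the total weight is at most $3$, so the sum is an average of the local constants up to that factor.

If $\mu$ has a bounded density and $|P|\ge\lambda/N$, then $w_P$ is of order $|P|$ with high probability. For example, take $d=4$ and a ReLU unit whose kink is smoothed at scale $\epsilon=(\lambda/N)^{1/4}$. Its global constant is of order $1/\epsilon$, so a global bound gives $(\lambda/N)^{1/4}$. On a grid of side about $\epsilon$, Theorem~\ref{thm:gen} gives $(\lambda/N)^{1/2}$.

\section{Key Properties of the Bound}\label{sec:props}

\subsection{Localized vs.\ Global Rates}

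The rate in Theorem~\ref{thm:gen} cannot be improved by assuming more uniform regularity. Let $\mathcal W_{C^s}(\mu,\nu)$ be the supremum of $(\mu-\nu)(g)$ over functions whose partial derivatives of orders $0,\dots,s$ are bounded by one on $\X$.

\begin{proposition}[The rate is optimal]\label{prop:lower}
If $d=2s$ and $\mu$ is uniform on $\X$, then $\E\,\mathcal W_{C^s}(\mu,\mu^N)\ge c\sqrt{\log N/N}$.
\end{proposition}

Taking $f=(1+g)/2$ and $\ell(t,y)=\min\{|t|,1\}$ turns this into a lower bound on the generalization gap. Away from the critical dimension, a standard chaining argument suffices to localize. We include it to complete Table~\ref{tab:rates}.

\begin{proposition}[Non-critical dimensions]\label{prop:off}
Let $d\ne2s$ and $\alpha=\max\{1/2,1-s/d\}$, and fix a grid $\bP$ with $|\bP|\le N/\lambda^d$. There are weights $w'_P$, computed from the counts $N_Q$, with $\sum_Pw'_P\le CN^{\alpha-1}$ and the following property. With probability at least $1-\delta$, for all $g\in C^s$,
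\[
|(\mu-\mu^N)(g)|\le C\sqrt{\log(e/\delta)}\Big(N^{-1/2}\|g\|_{L^1}+\sum_{P\in\bP}w'_P\,\Lip_s(g|P)\Big).
\]
\end{proposition}

\subsection{Smooth vs.\ Lipschitz Estimators}

The restriction $s\ge2$ in Theorem~\ref{thm:gen} is necessary. The next statement combines the known planar theorems with our reduction for arbitrary distributions.

\begin{proposition}[The plane is exceptional]\label{prop:plane}
For $s=1$ and $d=2$, Theorem~\ref{thm:gen} holds with the prefactor $\lambda^{1/2}$ replaced by $\lambda^{3/4}$. The exponent $3/4$ cannot be lowered, even for uniform $\mu$.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Dimension & Global rate & Localized rate & Result\\
\midrule
$d<2s$ & $N^{-1/2}$ & $N^{-1/2}$ & Proposition~\ref{prop:off}\\
$d=2s=2$ & $N^{-1/2}(\log N)^{1/2}$ & $N^{-1/2}(\log N)^{3/4}$ & Proposition~\ref{prop:plane}\\
$d=2s\ge4$ & $N^{-1/2}(\log N)^{1/2}$ & $N^{-1/2}(\log N)^{1/2}$ & Theorem~\ref{thm:gen}\\
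$d>2s$ & $N^{-s/d}$ & $N^{-s/d}$ & Proposition~\ref{prop:off}\\
\bottomrule
\end{tabular}
\caption{Worst-case rates under maximal and under average local smoothness.}
\label{tab:rates}
\end{table}

\section{Convex Estimators in Dimension Four}\label{sec:convex}

Let $\Cvx$ be the class of convex $1$-Lipschitz functions on $\R^4$ with $|f(0)|\le1$. Every convex $1$-Lipschitz function on $\X$ has a convex $1$-Lipschitz extension to $\R^4$. The Hessians in $\Cvx$ obey no pointwise bound, but their total mass on $\X$ is uniformly bounded. This is enough for the localized bound with $s=2$.

\begin{corollary}[Uniform convergence of convex functions]\label{cor:convex}
Let $d=4$, and let $\mu$ and $\nu$ be distributions on $\X$ with densities at most $b$. Then
\[
\E\sup_{f\in\Cvx}|(\mu-\mu^N)(f)|\le C_b\sqrt{\frac{\log N}N},
\]
and for uniform $\mu$ this order is attained. Moreover, the quadratic Wasserstein distance satisfies
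\[
\E\,|\mathcal W_2^2(\mu^N,\nu^N)-\mathcal W_2^2(\mu,\nu)|\le C_b\sqrt{\frac{\log N}N}.
\]
\end{corollary}

For bounded densities, the last estimate improves the rate $\log N/\sqrt N$ of Chizat et al.\ (2020). We do not claim that it is sharp.

Now let $x_1,\dots,x_N$ be the centers of a grid with $N$ cubes in dimension four. We observe $y_i=f^\star(x_i)+\gamma_i$, where $f^\star\in\Cvx$ and the $\gamma_i$ are independent standard Gaussians. Let $\hat f$ minimize $\sum_i(y_i-f(x_i))^2$ over $\Cvx$, and write $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$.

\begin{theorem}[Risk of convex least squares]\label{thm:lse}
For all sufficiently large such $N$,
\[
c\sqrt{\frac{\log N}N}\le\sup_{f^\star\in\Cvx}\E\|\hat f-f^\star\|_N^2\le C\sqrt{\frac{\log N}N}.
\]
\end{theorem}

By Bronshtein (1976), $\Cvx$ has uniform $\epsilon$-nets on $\X$ of log-cardinality $O(\epsilon^{-2})$. Least squares over such a net with $\epsilon=N^{-1/4}$ has risk $O(N^{-1/2})$. Hence least squares over $\Cvx$ is already suboptimal in dimension four. Both inequalities in Theorem~\ref{thm:lse} use localization. For the lower bound, it shows that the class has small complexity near a suitable function with many kinks.

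\section{Main Result}\label{sec:main}

Our main result concerns an arbitrary fixed set of points and needs no partition. For a measure $\nu$ on $\X$, define the dyadic maximal function $M\nu(x)=\sup_{Q\ni x}\nu(Q)/|Q|$. Given points $x_1,\dots,x_N\in\X$ with empirical measure $\mu^N$, the \emph{average smoothness} of $f$ is
\[
\mathcal S_N(f)=\|f\|_{L^1}+\int_\X|\nabla^sf(x)|\sqrt{M\mu^N(x)}\,dx .
\]
The weight $\sqrt{M\mu^N}$ has integral at most $2$, wherever the points lie (Lemma~\ref{lem:max}).

\begin{theorem}[Multiplier inequality]\label{thm:mult}
Let $d=2s\ge4$ and $x_1,\dots,x_N\in\X$, and let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussians. For every $p\ge1$,
\[
\Big\|\sup_{f\in C^s:\ \mathcal S_N(f)\le1}\Big|\frac1N\sum_{i\le N}\gamma_if(x_i)\Big|\,\Big\|_p\le C\sqrt{\frac{\log N+p}{N}} .
\]
\end{theorem}

\subsection{Optimal Transport Interpretation}

A vector field $V$ with prescribed divergence is a flow transporting a given imbalance of mass. It bounds the integral of $f$ against that imbalance by $\int|\nabla f||V|$. A global bound on $\nabla f$ thus calls for a flow with small total cost $\int|V|$. An average bound calls for a flow with small congestion $\sup|V|$. For $s\ge2$ the same reasoning applies to each derivative of order $s-1$.

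In the critical dimension, the natural flow is a sum of equally strong contributions from all scales. Fix a smooth radial function $\phi\ge0$ of integral one, supported in the open unit ball, and let $B$ be the centered ball of radius $3\sqrt d$. For independent $\R^d$-valued white noises $W_0,\dots,W_{J-1}$, set
\begin{equation}\label{eq:U}
U(x)=\sum_{j=0}^{J-1}2^{jd/2}\int_B\phi\big(2^j(x-y)\big)\,W_j(dy).
\end{equation}
At a typical point $|U|$ is of order $\sqrt J$, while its maximum is of order $J$. From dimension four on, the peaks can be removed.

\begin{theorem}[Bounded flows]\label{thm:flow}
Let $d\ge4$ and $J\ge1$. There is a random smooth compactly supported vector field $V$ such that
\[
\dv V=\dv U\qquad\text{and}\qquad \E\sup_x|V(x)|\le C\sqrt J .
\]
\end{theorem}

\subsection{Proof Outline}

\paragraph{Step 1: Rerouting.} We build $V$ from coarse to fine scales. Suppose the flow built so far points in direction $\omega$ near $y$. We spread the next bump over a large disc orthogonal to $\omega$, let it cross the disc there, and collect it again. The divergence is unchanged, and the new contribution is almost orthogonal to $\omega$. By Pythagoras, $|V|^2$ should then grow by only $O(1)$ per scale, even at exceptional points.

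\paragraph{Step 2: The role of the dimension.} The spreading flow decays like $|z|^{2-d}$ along a hyperplane. Its energy $\int_1^\infty t^{4-2d}t^{d-2}\,dt$ is finite exactly when $d\ge4$. However, discs from many sites could be tilted so that they all pass through one point. To prevent this, we stop each disc where the current flow has turned too much. The error caused by stopping is charged to the oscillation that forced it.

\paragraph{Step 3: Arbitrary points.} A Gaussian comparison turns Theorem~\ref{thm:flow} into a width bound for the Sobolev ball $W^{s,1}$ at finite resolution. We apply it on the Calder\'on--Zygmund stopping cubes at which the density of the points doubles. Summing over these cubes produces the weight $\sqrt{M\mu^N}$.

\section{Conclusion}

For every integer smoothness and every dimension, apart from Lipschitz functions in the plane, average local regularity certifies the same worst-case rate as global regularity. In the critical dimensions $d\ge4$, the reason is that congestion can be routed sideways at finite energy.

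The results do not remove the curse of dimensionality, and their constants depend on $d$. We leave open the order of the optimal congestion in Theorem~\ref{thm:flow} for $d=3$, and whether Corollary~\ref{cor:convex} holds without a density bound.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We use the Sudakov--Fernique, symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), and the Sobolev, Poincar\'e and extension theorems on a cube. We also use the following consequence of Gaussian concentration. If $\Xi_1,\dots,\Xi_m\ge0$ are $1$-Lipschitz functions of a standard Gaussian vector with means at most $a$, then
\begin{equation}\label{eq:gmax}
\Big\|\max_k\Xi_k\Big\|_p\le a+C\sqrt{\log m+p}.
\end{equation}

\subsection{Proof of the Existence of Bounded Flows (Theorem~\ref{thm:flow})}

Write $\jb z=1+|z|$ and $\mathcal F_j=\sigma(W_0,\dots,W_{j-1})$. Let $K_{\omega,r}$ be the kernels of Lemma~\ref{lem:kernel}.

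\paragraph{Step 1 (Construction).} Start from $V_0=0$, and suppose that $V_j$ is smooth, compactly supported and $\mathcal F_j$-measurable. Put $\omega_y=V_j(y)/|V_j(y)|$, or $\omega_y=e_1$ if $V_j(y)=0$. Call $r\in\{2,4,8,\dots\}$ \emph{admissible at $y$} if $V_j(y)\ne0$ and
\begin{equation}\label{eq:adm}
|V_j(x)-V_j(y)|\le r^{-1/2}|V_j(y)|\qquad\text{whenever }|x-y|\le2r\,2^{-j}.
\end{equation}
The ball in \eqref{eq:adm} is then contained in $\{V_j\ne0\}$, so admissible radii are bounded. Let $r_y$ be the largest one, or $r_y=1$ if there is none. With $K_y=K_{\omega_y,r_y}$, define
\[
D_j(x)=2^{jd/2}\int_BK_y\big(2^j(x-y)\big)\,W_j(dy),\qquad V_{j+1}=V_j+D_j,\qquad V=V_J .
\]
The integrand is measurable, is independent of $W_j$, and has bounded $x$-derivatives of every order. Hence, given $\mathcal F_j$, the field $D_j$ is centered Gaussian and has a smooth version.

Lemma~\ref{lem:kernel}(a) gives $\dv V=\dv U$. By Lemma~\ref{lem:kernel}(b), each kernel is supported within distance $2$ of $B$ or inside $\{V_j\neq0\}$. By induction, all the fields are supported in the fixed ball $B'$ of radius $3\sqrt d+2$.

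\paragraph{Step 2 (The discs do not focus).} Fix $x$ and $j$. For $y\in B$ write $z=2^j(x-y)$. Let $A$ be the set of those $z$ for which $|z\cdot\omega_y|\le1$ and $|z|\le2r_y$. Only these contribute to $D_j$ and its derivatives at $x$. We claim that
\[
A\subset\{z:\ |z\cdot\omega_x|\le4\jb z^{1/2}\}.
\]
If $r_y=1$, then $|z|\le2$ and the claim is clear. Otherwise \eqref{eq:adm} gives $|\omega_x-\omega_y|\le2r_y^{-1/2}$, so
\[
|z\cdot\omega_x|\le1+2|z|r_y^{-1/2}\le1+2\sqrt{2|z|}\le4\jb z^{1/2}.
\]
Thus $A\cap\{\jb z\le t\}$ has volume at most $Ct^{d-1/2}$. Summing over dyadic shells,
\begin{equation}\label{eq:transient}
\int_A\jb z^{17/4-2d}\,dz\le C\sum_{k\ge0}2^{k(15/4-d)}\le C.
\end{equation}
This is where $d\ge4$ is used. By Lemma~\ref{lem:kernel}(c) and \eqref{eq:transient}, for every $x$ and $k=0,1,2$,
\begin{equation}\label{eq:var}
\E\big[\,|2^{-jk}\nabla^kD_j(x)|^2\mid\mathcal F_j\big]\le C\int_A\jb z^{4-2d}\,dz\le C.
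\end{equation}

\paragraph{Step 3 (Oscillations).} Keep $x$ fixed and set
\[
Z_j=\sup_{z\in\R^d}\jb z^{-1/8}\big(|D_j|+2^{-j}|\nabla D_j|\big)(x+2^{-j}z),\qquad \Sigma=\sum_{j<J}Z_j^2 .
\]
With $q=8(d+1)$, the Sobolev embedding on unit balls gives
\[
Z_j^q\le C\int\jb z^{-d-1}\sum_{k\le2}\big|2^{-jk}\nabla^kD_j(x+2^{-j}z)\big|^q\,dz .
\]
By \eqref{eq:var}, Gaussian moment bounds and Minkowski's inequality, the conditional $L^p$ norm of $Z_j$ is at most $C\sqrt p$ for all $p\ge q$. Hence $\E[e^{c_1Z_j^2}\mid\mathcal F_j]\le2$ for some constant $c_1>0$, and
\begin{equation}\label{eq:Sigma}
\E e^{c_1\Sigma}\le2^J.
\end{equation}

For $i<j$ and $|x'-x|\le t2^{-j}$, we have $|D_i(x')-D_i(x)|\le C(t2^{i-j})^{1/8}Z_i$. This follows from the bound on $\nabla D_i$ if $t2^{i-j}\le1$, and from the bound on $D_i$ otherwise. Therefore
\begin{equation}\label{eq:osc}
|V_j(x')-V_j(x)|\le Ct^{1/8}\bar Z_j,\qquad \bar Z_j=\sum_{i<j}2^{(i-j)/8}Z_i .
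\end{equation}
Young's inequality gives $\sum_{j<J}\bar Z_j^2\le C\Sigma$.

\paragraph{Step 4 (The increments are almost orthogonal).} Let $z=2^j(x-y)\in A$ and $r=r_y$. The radius $2r$ is not admissible at $y$. So either $V_j(y)=0$, or
\[
|V_j(y)|<(2r)^{1/2}|V_j(x')-V_j(y)|\qquad\text{for some }x'\text{ with }|x'-y|\le4r2^{-j}.
\]
Both $x'$ and $y$ are within $6r2^{-j}$ of $x$. In either case \eqref{eq:osc} yields $|V_j(y)|\le Cr^{5/8}\bar Z_j$. Using Lemma~\ref{lem:kernel}(c,d), \eqref{eq:osc} and $\jb z\le3r$,
\begin{align*}
|V_j(x)^\top K_y(z)|&\le|V_j(y)|\,|\omega_y^\top K_y(z)|+|V_j(x)-V_j(y)|\,|K_y(z)|\\
&\le C\bar Z_j\big(r^{13/8-d}+\jb z^{17/8-d}\big)\le C\bar Z_j\jb z^{17/8-d}.
\end{align*}
Given $\mathcal F_j$, the variable $V_j(x)\cdot D_j(x)$ is centered Gaussian. By \eqref{eq:transient}, its variance $v_j$ is at most $C\bar Z_j^2$. In particular $\sum_jv_j\le C\Sigma$, however large $|V_j(x)|$ is.

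\paragraph{Step 5 (Conclusion).} Let $H=\sum_jV_j(x)\cdot D_j(x)$. Then $|V(x)|^2\le2H+\Sigma$, and $\E\exp(4\theta H-8\theta^2\sum_jv_j)=1$ for every $\theta$. For a small constant $\theta>0$, Cauchy--Schwarz and \eqref{eq:Sigma} give
\[
\E e^{\theta|V(x)|^2}\le\Big(\E e^{(8C\theta^2+2\theta)\Sigma}\Big)^{1/2}\le2^{J}.
\]
Take a $4^{-J}$-net of $B'$ with at most $C4^{dJ}$ points. By Jensen's inequality, the expected maximum of $|V|^2$ over the net is at most $CJ$. Finally, the variables $Z_j$ for $x=0$ give
\[
\E\sup|\nabla V|\le C\sum_{j<J}2^{9j/8}\,\E Z_j\le C4^J .
\]
Passing from the net to $B'$ therefore adds only a constant. \qed

\subsection{Proof of the Multiplier Inequality (Theorem~\ref{thm:mult})}\label{app:mult}

Let $\Pi_Q$ be the orthogonal projection of $L^2(Q,dx)$ onto polynomials of degree less than $s$. Equivalence of norms in finite dimension gives
\begin{equation}\label{eq:poly}
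\sup_Q|\Pi_Qh|\le C|Q|^{-1/2}\|\Pi_Qh\|_{L^2(Q)}\le C|Q|^{-1}\|h\|_{L^1(Q)}.
\end{equation}
Let $E_J$ act as $\Pi_Q$ on each cube $Q$ of level $J$. The Gaussian width of a subset of a Euclidean space is the expected supremum of its inner products with a standard Gaussian vector.

\paragraph{Step 1 (Width of the Sobolev ball).} We show that, in $L^2(\X)$ and for $J\ge1$,
\begin{equation}\label{eq:width}
\{E_Jh:\ \|h\|_{W^{s,1}(\X)}\le1\}\ \text{ has Gaussian width at most }C\sqrt J .
\end{equation}
A bounded linear extension operator lets us regard $h$ as an element of $W^{s,1}(\R^d)$, supported in $[-1,2]^d$ and of norm at most $C$. Let $h'$ be its convolution, at scale $2^{-dJ}$, with a fixed Schwartz function of integral one and Fourier support in the unit ball. Then $\|h-h'\|_{L^1}\le C2^{-dJ}$, so \eqref{eq:poly} gives $\|E_J(h-h')\|_{L^2}\le C2^{-dJ/2}$. The range of $E_J$ has dimension $C2^{dJ}$, so these errors have width at most $C$.

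For each multi-index $\beta$ of order $s-1$, take an independent copy $U^\beta$ of \eqref{eq:U} with $dJ+1$ scales. Take also $U^0(x)=\int_B\phi(x-y)W(dy)$ for an independent scalar white noise $W$. Define
\[
G(h)=\int h\,U^0\,dx+\sum_{|\beta|=s-1}\int\nabla\partial^\beta h\cdot U^\beta\,dx .
\]
Integration by parts lets us replace each $U^\beta$ by the field of Theorem~\ref{thm:flow}. Since $\E\sup|U^0|\le C$, we obtain $\E\sup_hG(h)\le C\sqrt J$.

As $B\supset[-2,3]^d$, Plancherel's theorem gives
\[
\E G(h)^2\ge c\int|\hat h(\xi)|^2\Big(|\hat\phi(\xi)|^2+|\xi|^{2s}\sum_{j=0}^{dJ}2^{-jd}|\hat\phi(2^{-j}\xi)|^2\Big)d\xi,
\]
where $\hat\phi(\xi)=\int\phi(x)e^{-ix\cdot\xi}dx\ge\cos1$ for $|\xi|\le1$. The bracket is bounded below for $|\xi|\le2^{dJ}$. Indeed, use its first term when $|\xi|\le1$, and otherwise use $j=\lceil\log_2|\xi|\rceil$ and $2s=d$. Thus $\E G(h)^2\ge c\|E_Jh'\|_{L^2}^2$ for all $h$. Both $G(h)$ and $E_Jh'$ are linear in $h$, so Sudakov--Fernique proves \eqref{eq:width}.

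\paragraph{Step 2 (Stopping cubes).} Put $\rho(Q)=\mu^N(Q)/|Q|$. Define a tree of cubes with root $\X$, in which the children of $R$ are the maximal dyadic $S\subset R$ with $\rho(S)>2\rho(R)$. Every data point in $R$ lies in a child, since $\rho(Q)\to\infty$ as $Q$ shrinks to that point.

Maximality gives $\rho(S)\le2^{d+1}\rho(R)$. As $N_S\ge1$, it follows that $|S|\ge|R|/(2^{d+1}N)$. So each child is at most $J=\lceil\log_2N\rceil+2$ levels below its parent.

Define $u_R(f)\in\R^N$ by $u_R(f)_i=(\Pi_Sf-\Pi_Rf)(x_i)$ if $x_i$ lies in the child $S$ of $R$, and $u_R(f)_i=0$ if $x_i\notin R$. By \eqref{eq:poly} and continuity of $f$, the following series telescopes:
\begin{equation}\label{eq:tele}
f(x_i)=\Pi_\X f(x_i)+\sum_Ru_R(f)_i .
\end{equation}
Let $h=f-\Pi_Rf$, and let $E_J^R$ be the analogue of $E_J$ on $R$. By \eqref{eq:poly},
\[
|u_R(f)|^2\le C\sum_S\frac{N_S}{|S|}\|\Pi_Sh\|_{L^2(S)}^2\le CN\rho(R)\,\|E_J^Rh\|_{L^2(R)}^2 .
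\]
Since $d=2s$, the quantities $\|h\|_{L^2(R)}$ and $\int_R|\nabla^sf|$ scale identically when $R$ is dilated to $\X$. On $\X$, the Sobolev and Poincar\'e inequalities give $\|h\|_{L^2}\le C\|h\|_{W^{s,1}}\le C\int|\nabla^sf|$. Hence
\[
\Xi_R=\sup\Big\{|\gamma\cdot u_R(f)|:\ \sqrt{N\rho(R)}\int_R|\nabla^sf|\le1\Big\}
\]
is a supremum over vectors of norm at most $C$. By \eqref{eq:width} and Sudakov--Fernique, $\E\,\Xi_R\le C\sqrt{\log N}$.

\paragraph{Step 3 (Union bound).} The index sets $I_R=\{i:x_i\in R\}$ are nested or disjoint, so there are at most $2N$ distinct ones. Each belongs to at most one cube with two or more children.

For an index set $I$, let $\Gamma_I$ be the norm of the projection of $(\gamma_i)_{i\in I}$ onto the evaluations of polynomials of degree less than $s$. It is $1$-Lipschitz and has mean at most $C$. If $R$ has a single child, then $u_R(f)$ is such an evaluation vector on $I_R$, so $\Xi_R\le C\Gamma_{I_R}$.

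By \eqref{eq:gmax}, the variable $\Xi=\max\{\Gamma_{I_\X},\sup_R\Xi_R\}$ therefore satisfies $\|\Xi\|_p\le C\sqrt{\log N+p}$. From \eqref{eq:tele} and \eqref{eq:poly},
\[
\Big|\sum_i\gamma_if(x_i)\Big|\le C\,\Xi\sqrt N\Big(\|f\|_{L^1}+\int_\X|\nabla^sf(x)|\sum_{R\ni x}\sqrt{\rho(R)}\,dx\Big).
\]
The densities at least double along each branch of the tree, so $\sum_{R\ni x}\sqrt{\rho(R)}\le C\sqrt{M\mu^N(x)}$. \qed

\subsection{Proof of the Generalization Bound (Theorem~\ref{thm:gen})}

Let $\bar w_P$ be the weight \eqref{eq:weights} with $N\mu(Q)$ in place of $N_Q$. Define the deterministic quantity
\[
\mathcal B(f)=\|f\|_{L^1}+\inf_{\bP}\sum_{P\in\bP}\bar w_P\,\Lip_s(f|P).
\]
With $T$ as in Lemma~\ref{lem:counts}, Lemma~\ref{lem:max} gives $\mathcal S_N(f)\le(1+2\sqrt T)\mathcal B(f)$. Apply Theorem~\ref{thm:mult} conditionally on the sample, with $p=3\lambda$. Gaussian multipliers dominate Rademacher signs $\varepsilon_i$ up to a constant, so
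\begin{equation}\label{eq:rad}
\Big\|\sup_{\mathcal B(f)\le1}\Big|\frac1N\sum_i\varepsilon_if(X_i)\Big|\,\Big\|_{3\lambda}\le C\sqrt{\lambda/N}.
\end{equation}
Apply symmetrization and contraction to $\ell(f(x),y)-\ell(0,y)$, and Hoeffding's inequality to $\ell(0,y)$. For each integer $k\ge0$ this yields
\[
\Big\|\sup_{L_\ell\mathcal B(f)\le2^k}|\mathfrak R(f)-\hat{\mathfrak R}(f)|\,\Big\|_{3\lambda}\le C2^k\sqrt{\lambda/N}.
\]
By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $e^{-3\lambda}$. A union bound over $k\le\log_2N$ costs at most $\delta/2$. Functions with $L_\ell\mathcal B(f)>N/2$ need no estimate, because the gap is at most one. Thus the gap is at most $C\sqrt{\lambda/N}\,(1+L_\ell\mathcal B(f))$ for all $f$. By Lemma~\ref{lem:counts}, outside another event of probability $\delta/2$, we have $\bar w_P\le Cw_P$ for all $P$.

For the total weight, note that $w_P\le\int_P\sqrt{M\mu^N}+\sqrt{\lambda|P|/N}$. Sum over $P$, using Lemma~\ref{lem:max} on $\X$ and Cauchy--Schwarz. \qed

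\subsection{Proofs of Propositions~\ref{prop:lower}, \ref{prop:off} and~\ref{prop:plane}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Apply Lemma~\ref{lem:akt} with $j_0=0$ and $j_1=\lfloor d^{-1}\log_2N\rfloor$. The class $\mathcal U_0$ is symmetric. Its members vanish near $\partial\X$, so their lower derivatives are also bounded by one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:off}]
Let $J$ be the level of $\bP$, let $P_j$ be the ancestor of $P$ of level $j$, and put $n_Q=N_Q+\lambda$. Define
\[
w'_P=\frac1N\Big(2^{-Js}n_P^\alpha+|P|\sum_{j=0}^J2^{j(d-s)}\sqrt{(j+1)\,n_{P_j}}\Big).
\]
At each level $j\le J$ the $n_Q$ sum to at most $2N$. H\"older's inequality gives
\[
N\sum_Pw'_P\le CN^\alpha+C\sqrt N\sum_{j\le J}2^{j(d/2-s)}\sqrt{j+1}\le CN^\alpha .
\]
When $d>2s$, the last step uses $2^{Jd}\le N/\lambda^d$ and $d/2-s\ge1/2$.

Now write $g=E_0g+\sum_{j<J}(E_{j+1}-E_j)g+(g-E_Jg)$. On a cube $Q$ of level $j$, the function $(E_{j+1}-E_j)g$ lies in a space of bounded dimension and is bounded by $C2^{j(d-s)}\int_Q|\nabla^sg|$. Divided by this bound, its evaluation vectors have width and radius at most $C\sqrt{N_Q}$. The term $E_0g$ is treated likewise, using \eqref{eq:poly}.

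On $P$, the remainder divided by $2^{-Js}\Lip_s(g|P)$ rescales to a function of bounded $C^s$ norm. That class has uniform entropy $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By Dudley's bound, its evaluation vectors have width at most $CN_P^\alpha$. Their radius is at most $C\sqrt{N_P}$.

Gaussian concentration and a union bound over the $2^{jd}$ cubes of each level now give
\[
\Big|\frac1N\sum_i\gamma_ig(X_i)\Big|\le\Xi\Big(N^{-1/2}\|g\|_{L^1}+\sum_Pw'_P\,\Lip_s(g|P)\Big)\quad\text{for all }g,
\]
where $\Xi$ has conditional $L^p$ norm at most $C\sqrt p$. Each $w'_P$ is at most $1+T$ times its population version. Conclude by symmetrization, Markov's inequality with $p=\log(2e/\delta)\le3\lambda$, and Lemma~\ref{lem:counts}, as in the preceding proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Let $(\gamma_v)_{v\in\mathbb Z^2}$ be independent standard Gaussians, and let $\partial A$ denote the edge boundary of $A\subset\mathbb Z^2$. Ding and Wirth (2023) prove that the expected maximum of $\sum_{v\in A}\gamma_v/|\partial A|$, over connected $A\subset[-n,n]^2$ containing the origin, is of order $(\log n)^{3/4}$. These ratios have bounded variance. By \eqref{eq:gmax} and splitting into components, the upper bound extends to their absolute values and to all $A\subset[-n,n]^2$.

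In Step 1 of Appendix~\ref{app:mult}, the averages $h_v$ of the extended function over squares of side $2^{-J}$ satisfy $\sum_{v\sim v'}|h_v-h_{v'}|\le C2^J$. Decomposing $2^{-J}\sum_v\gamma_vh_v$ into level sets gives \eqref{eq:width} with $J^{3/4}$ in place of $\sqrt J$. The rest of the proofs of Theorems~\ref{thm:mult} and~\ref{thm:gen} is unchanged.

For the lower bound, let $\mu$ be uniform and $\delta=1/2$. The up-right matching bound of Shor (1986) states, in its discrepancy form, that
\[
\E\sup_A|\mu^N(A)-\mu(A)|\ge c(\log N)^{3/4}N^{-1/2},
\]
where $A$ runs over coordinatewise down-closed subsets of the plane. By bounded differences, the same order holds with probability tending to one.

Take a grid $\bP$ of side $\epsilon\asymp\sqrt{\log N/N}$, and let $f$ be $\bm1_A$ mollified at scale $\epsilon$. Outside $O(1/\epsilon)$ squares, $f$ is locally constant and equal to $\bm1_A$. By Lemma~\ref{lem:counts}, with probability tending to one, $\mu^N(P)$ and $w_P$ are at most $C\epsilon^2$ for all $P\in\bP$. Then $\sum_Pw_P\Lip_1(f|P)\le C$, while mollification changes the discrepancy by only $O(\epsilon)$. Take $\ell(t,y)=\min\{|t|,1\}$.
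\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex} on Convex Functions}

By uniform approximation it suffices to consider smooth $f$. Use the notation of Lemma~\ref{lem:convex}, with $\epsilon^4\asymp\log N/N$ and $\delta=1/2$. The Lipschitz bound gives $\mathcal L(f)\le C$. Since $\bar w_P\le C_b|P|$, we have $\mathcal B(f_\epsilon)\le C_b$, so symmetrization and \eqref{eq:rad} control $(\mu-\mu^N)(f_\epsilon)$. The remainder satisfies
\[
|(\mu-\mu^N)(f-f_\epsilon)|\le C\epsilon^{-2}\max_P(\mu+\mu^N)(P).
\]
By Lemma~\ref{lem:counts}, the right side has expectation at most $C_b\epsilon^2$. This proves the upper bound.

For the lower bound, note that $(|x|^2+u)/10$ extends from $\X$ to a member of $\Cvx$ for each $u\in\mathcal U_0$, and apply Lemma~\ref{lem:akt}.

For the last claim we follow Chizat et al.\ (2020). By Kantorovich duality, $\mathcal W_2^2(\mu,\nu)$ is the sum of the two second moments minus $2\inf_f\{\mu(f)+\nu(f^*)\}$. Here $f^*$ is the convex conjugate, and $f$ can be restricted to convex $2$-Lipschitz functions vanishing at zero. Replacing $\mu$ by $\mu^N$ thus changes the cost by at most $C\sup_{f\in\Cvx}|(\mu-\mu^N)(f)|$, uniformly in $\nu$. Then replace $\nu$ by $\nu^N$. \qed

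\subsection{Proof of Theorem~\ref{thm:lse} on Least Squares}

Put $\tau=\sqrt{\log N/N}$ and $G(f)=N^{-1}\sum_i\gamma_i(f-f^\star)(x_i)$. The estimator maximizes
\[
\mathcal M(f)=2G(f)-\|f-f^\star\|_N^2,
\]
so $\|\hat f-f^\star\|_N^2\le2\sup_\Cvx G$. Lemma~\ref{lem:convex}(b) with $k=1$ gives $\E\sup_\Cvx G\le C\tau$, the affine part contributing $O(N^{-1/2})$. This is the upper bound.

For the lower bound we compare the maxima of $G$ on two neighborhoods of a function with kinks, a strategy due to Chatterjee (2014) and Kur et al.\ (2024).

\paragraph{Step 1 (A good competitor).} By Lemma~\ref{lem:akt}, there is $c_0>0$ such that
\[
\E\sup_{u\in\mathcal U_{j_0}}\frac1{10N}\sum_i\gamma_iu(x_i)\ge c_0\tau\qquad\text{whenever }2^{-j_0}\ge N^{-1/7}.
\]
Let $h=2^{-j_0}$ be the largest power of two with $h^4\le c_0\tau/2$. For large $N$ it satisfies this condition. Let $q$ interpolate $t\mapsto t^2$ linearly between the points of $h\mathbb Z$. Writing $x=(t,x')\in\R\times\R^3$, choose $f^\star\in\Cvx$ with
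\[
f^\star(t,x')=\big(q(t)+|x'|^2\big)/10\qquad\text{on }\X.
\]
The functions $(|x|^2+u)/10$, $u\in\mathcal U_{j_0}$, extend to members of $\Cvx$ and are within $h^2$ of $f^\star$ on $\X$. The supremum of $G$ over them has mean at least $c_0\tau$ and is $h^2N^{-1/2}$-Lipschitz in $\gamma$. For large $N$ it exceeds $3c_0\tau/4$ with probability at least $0.9$. On this event,
\begin{equation}\label{eq:far}
\max_\Cvx\mathcal M\ge c_0\tau .
\end{equation}

\paragraph{Step 2 (Small complexity near $f^\star$).} Fix a power of two $\eta\le1/8$. We claim that for $N\ge N_0(\eta)$,
\begin{equation}\label{eq:near}
\E\sup\{G(f):\ f\in\Cvx,\ \|f-f^\star\|_N<\eta^4h^2\}\le C\sqrt\eta\,\tau,
\end{equation}
with $C$ independent of $\eta$. Again we may take $f$ smooth.

Cut $\X$ into layers of thickness $\eta h$ in the $t$ direction. Call a layer \emph{near} if it lies within distance $2\eta h$ of $\{t\in h\mathbb Z\}$, and \emph{far} otherwise. Cut each layer into boxes whose other three sides are $\eta h/\kappa$, where $\kappa=\eta$ for near layers and $\kappa=1/\eta$ for far layers.

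Let $\Pi$ be the orthogonal projection of $\R^N$ onto functions that are affine on each box. Its rank is at most $5\eta^{-7}h^{-4}$, so $\Pi(f-f^\star)$ contributes at most $C\sqrt{\eta/N}$ to \eqref{eq:near}. The fixed vector $(I-\Pi)f^\star$ contributes zero in expectation.

It remains to treat $(I-\Pi)f$. Map each box $A$ affinely onto $\X$. Its $N|A|$ points then satisfy the hypothesis of Lemma~\ref{lem:convex}(b), with $k=\eta^{-3}$ or $k=\eta^{-1}$. Apply that lemma with $p=\log N$, and take the maximum over the at most $N$ boxes. Changing variables back, we obtain a variable $\Xi$ with $\E\,\Xi\le C\tau$ such that, for all $f$,
\begin{equation}\label{eq:boxes}
\frac1N|\gamma\cdot(I-\Pi)f|\le\Xi\sum_A\int_{3A}\big(\kappa^{3/2}\partial_t^2f+\kappa^{-1/2}\Delta_{x'}f\big).
\end{equation}
Here $3A$ is the concentric tripled box. These boxes have bounded overlap. We will use that the second derivative of $f$ along any line is nonnegative and has integral at most $2$.

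The tripled near boxes occupy a set of values of $t$ of measure at most $C\eta$. Their contribution to the sum is therefore at most $C\eta^{3/2}+C\eta^{-1/2}\eta\le C\sqrt\eta$.

The tripled far boxes stay at distance at least $\eta h$ from $\{t\in h\mathbb Z\}$. Choose a smooth $\chi(t)\in[0,1]$ that equals one at such distances, vanishes near $h\mathbb Z$, and satisfies $|\chi''|\le C(\eta h)^{-2}$. The Lipschitz property gives
\[
\|f-f^\star\|_{L^1}\le\eta^4h^2+2N^{-1/4}\le2\eta^4h^2
\]
for large $N$, because $h^2\asymp(\log N/N)^{1/4}$. Since $f^\star$ is affine in $t$ between the kinks,
\[
\int_\X\chi\,\partial_t^2f=\int_\X\chi''\,(f-f^\star)\le C\eta^2 .
\]
The portions of the tripled far boxes outside $\X$ add at most $Ch$ to the integral of $\partial_t^2f$. The far boxes thus contribute at most $C\eta^{-3/2}(\eta^2+h)+C\eta^{1/2}\le C\sqrt\eta$ to the sum in \eqref{eq:boxes}. This proves \eqref{eq:near}.

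\paragraph{Step 3 (Conclusion).} The supremum in \eqref{eq:near} is nonnegative. For a small constant $\eta$, Markov's inequality makes it less than $c_0\tau/2$ with probability at least $0.9$. When this and \eqref{eq:far} both hold, $\hat f$ lies outside the neighborhood in \eqref{eq:near}. Hence $\|\hat f-f^\star\|_N^2\ge\eta^8h^4\ge c\tau$ with probability at least $0.8$. \qed

\section{Helper Lemmas}

\subsection{The Rerouting Kernel}

\begin{lemma}\label{lem:kernel}
Let $d\ge3$. For every unit vector $\omega$ and $r\ge1$, there is a smooth $K=K_{\omega,r}:\R^d\to\R^{d\times d}$ such that:
\begin{enumerate}
\item[(a)] $\dv(Ka)=\dv(\phi a)$ for all $a\in\R^d$;
\item[(b)] $K$ is supported in $\{z:|z\cdot\omega|\le1,\ |z|\le2r\}$;
\item[(c)] $|\nabla^kK(z)|\le C_k\jb z^{2-d}$ for all $k\ge0$;
\item[(d)] $|\omega^\top K(z)|\le Cr^{1-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the uniform distribution on the disc $\{u\perp\omega:|u|\le r\}$, and let $\psi=a\cdot\nabla\phi$. Set
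\[
K(z)a=a\int\phi(z-u)\,\pi(du)+\int\!\!\int_0^1u\,\psi(z-tu)\,dt\,\pi(du).
\]
The two terms have divergences $\int\psi(z-u)\pi(du)$ and $\psi(z)-\int\psi(z-u)\pi(du)$, which proves (a). Property (b) is immediate.

The first term and its derivatives are $O(r^{1-d}|a|)$, and the second term is orthogonal to $\omega$. This gives (d), and also (c) for the first term, since $\jb z\le3r$ on the support.

For the second term, $\pi\{u:|z-tu|\le1\}$ is at most $\min\{1,(tr)^{1-d}\}$ and vanishes unless $tr\ge|z|-1$. So this term and its derivatives are bounded by
\[
C_k|a|\int_{(|z|-1)_+}^\infty\min\{1,v^{1-d}\}\,dv\le C_k|a|\jb z^{2-d}.\qedhere
\]
\end{proof}

\subsection{Dyadic Masses}

\begin{lemma}[Kolmogorov's inequality]\label{lem:max}
Let $P$ be a dyadic cube and $a=\max_{Q\supseteq P}\nu(Q)/|Q|$. Then $\int_P\sqrt{M\nu}\le2|P|\sqrt a$.
\end{lemma}

\begin{proof}
For $t>\sqrt a$, the set $\{x\in P:M\nu(x)>t^2\}$ is a disjoint union of subcubes of $P$ of density above $t^2$. Its volume is at most $\nu(P)/t^2\le a|P|/t^2$. Integrate over $t$.
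\end{proof}

\begin{lemma}\label{lem:counts}
The variable $T=\sup_QN_Q/(N\mu(Q)+\lambda)$ satisfies $\|T\|_{3\lambda}\le C$. With probability at least $1-\delta/2$, we have $N\mu(Q)\le C(N_Q+\lambda)$ for all dyadic $Q$.
\end{lemma}

\begin{proof}
Both claims are trivial if $N\le32\lambda$. Otherwise, recursively assign to each $Q$ an interval in $[0,1)$ of length $\mu(Q)$, so that the intervals of its dyadic children partition it. The family $(N_Q)$ has the law of the counts of $N$ uniform points in these intervals.

Cut $[0,1)$ into $m=\lfloor N/(16\lambda)\rfloor$ equal bins. Each bin has expected count in $[16\lambda,32\lambda]$. An interval of length $v$ meets at most $mv+2$ bins and contains at least $mv-2$.

The largest bin count has $L^{3\lambda}$ norm at most $Cm^{1/(3\lambda)}\lambda\le C\lambda$, which gives the first claim. By Chernoff's bound, all bin counts are at least $N/(2m)$ except with probability $me^{-2\lambda}\le\delta/2$, which gives the second.
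\end{proof}

\subsection{A Smooth Function That Fits the Noise}

Let $\mathcal U_j$ be the set of smooth $u$ with $|\nabla^su|\le1$ that vanish near the boundary of every dyadic cube of level $j$.

\begin{lemma}\label{lem:akt}
Let $d=2s$, $0\le j_0\le j_1$ and $2^{dj_1}\le N$. Let $\xi$ be either $\sqrt N(\mu^N-\mu)$ with $\mu$ uniform, or $N^{-1/2}\sum_i\gamma_i\delta_{x_i}$ with $x_i$ the centers of a grid of $N$ cubes. Then
\[
\E\sup_{u\in\mathcal U_{j_0}}\xi(u)\ge c\sqrt{J},\qquad J=j_1-j_0+1 .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\psi_Q$ be its copy on $Q$, and put $\xi_Q=|Q|^{-1/2}\xi(\psi_Q)$. Only levels in $[j_0,j_1]$ are used below. In both cases $\E\xi_Q^2\ge c$.

Take nested cubes $Q_i$ of level $i$, numbers $|a_i|\le1$, and an interval $I$ of levels. The function $v=\sum_{i\in I}a_i|Q_i|^{-1/2}\psi_{Q_i}$ satisfies $v^2\le C\sum_{i\in I}|Q_i|^{-1}\bm1_{Q_i}\le CN$. Its mean square is therefore at most $C|I|$, both for Lebesgue measure and on the grid. The fourth-moment formula for independent sums gives
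\begin{equation}\label{eq:fourth}
\E\Big(\sum_{i\in I}a_i\xi_{Q_i}\Big)^4\le C|I|^2 .
\end{equation}
Splitting partial sums into dyadic blocks, their maximum has $L^4$ norm at most $C\sum_{2^k\le J}(J2^k)^{1/4}\le C\sqrt J$.

Let $u_j$ be the sum of $|Q|^{1/2}\xi_Q\psi_Q$ over all cubes of level at most $j$. For $Q$ of level $i$, the tensor $|Q|^{1/2}\nabla^s\psi_Q$ is bounded by $C$ and is $C2^i$-Lipschitz. Hence, for a cube $Q$ of level $j$ with ancestors $Q_i$ and any fixed $x\in Q$,
\[
m_Q:=\max_{i\le j}\,\sup_{Q_i}|\nabla^su_i|\le\max_{i\le j}|\nabla^su_i(x)|+C\Big(\sum_{i\le j}\xi_{Q_i}^2\Big)^{1/2}.
\]
So $\E m_Q^2\le CJ$. Keep $Q$ if $m_Q\le L\sqrt J$. For a large constant $L$, \eqref{eq:fourth} and Cauchy--Schwarz give $\E[\xi_Q^2\bm1\{Q\text{ kept}\}]\ge c$.

Let $u$ be the sum of $|Q|^{1/2}\xi_Q\psi_Q$ over the kept cubes. Ancestors of kept cubes are kept. Thus $\nabla^su(x)$ is zero or equals $\nabla^su_j(x)$, where $j$ is the level of the smallest kept cube containing $x$. It follows that $u/(L\sqrt J)\in\mathcal U_{j_0}$. Finally, $\E\,\xi(u)=\E\sum_{Q\text{ kept}}|Q|\xi_Q^2\ge cJ$.
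\end{proof}

\subsection{Average Smoothness of Convex Functions}

\begin{lemma}\label{lem:convex}
Let $d=4$ and let $\bP$ be a grid of side $\epsilon$. For smooth convex $f$ on $\R^4$, put $\mathcal L(f)=\int_{[-1,2]^4}\Delta f$ and $f_\epsilon=f*\epsilon^{-4}\phi(\cdot/\epsilon)$.
\begin{enumerate}
\item[(a)] We have $\sum_P|P|\,\Lip_2(f_\epsilon|P)\le C\mathcal L(f)$ and $\sum_P\sup_P|f-f_\epsilon|\le C\epsilon^{-2}\mathcal L(f)$.
\item[(b)] Suppose each cube of $\bP$ contains exactly $k$ of $n\ge3$ given points. Let $\Pi$ be the orthogonal projection of $\R^n$ onto evaluations of affine functions. For $p\ge\max\{k,\log n\}$,
\[
\Big\|\sup_{\mathcal L(f)\le1}|\gamma\cdot(I-\Pi)f|\,\Big\|_p\le C\sqrt{np},
\]
where $f$ is smooth and convex and is identified with its evaluation vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convexity gives $|\nabla^2f|\le\Delta f$, so $|\nabla^2f_\epsilon(x)|\le C\epsilon^{-4}\int_{B(x,\epsilon)}\Delta f$. The mean $m(r)$ of $f$ over the sphere of radius $r$ about $x$ is convex in $r$, and $m'(r)=cr^{-3}\int_{B(x,r)}\Delta f$. Therefore
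\[
0\le f_\epsilon(x)-f(x)\le\epsilon\,m'(\epsilon)=c\,\epsilon^{-2}\int_{B(x,\epsilon)}\Delta f.
\]
Sum both estimates over $P$, using the bounded overlap of the $\epsilon$-neighborhoods of the cubes.

(b) Subtracting an affine function changes neither $\mathcal L(f)$ nor $(I-\Pi)f$, so we may assume $\Pi_\X f_\epsilon=0$. Then (a), Poincar\'e's inequality and Lemma~\ref{lem:max} give $\mathcal S_n(f_\epsilon)\le C$. Theorem~\ref{thm:mult} bounds the $L^p$ norm of $\sup_f|\gamma\cdot f_\epsilon|$ by $C\sqrt{np}$. By (a),
\[
|\gamma\cdot(f-f_\epsilon)|\le C\epsilon^{-2}\sqrt k\,\max_P\Big(\sum_{x_i\in P}\gamma_i^2\Big)^{1/2}.
\]
Since $\epsilon^{-2}\sqrt k=\sqrt n$, \eqref{eq:gmax} bounds this by $C\sqrt{np}$ in $L^p$. Finally, $(I-\Pi)\gamma$ is a conditional expectation of $\gamma$. By Jensen's inequality, substituting it for $\gamma$ does not increase the $L^p$ norm of the supremum.
\end{proof}

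\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\item V.~Armegioiu, M.~Goldman, F.~Grotto and D.~Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.
\item Y.~Ashlagi, L.-A.~Gottlieb and A.~Kontorovich. Functions with average smoothness: structure, algorithms, and learning. \emph{COLT}, 2021.
\item G.~Bal\'azs, A.~Gy\"orgy and C.~Szepesv\'ari. Near-optimal max-affine estimators for convex regression. \emph{AISTATS}, 2015.
\item S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann.\ Appl.\ Probab.} 31, 2021.
\item J.~Bourgain and H.~Brezis. On the equation $\dv Y=f$ and application to control of phases. \emph{J.\ Amer.\ Math.\ Soc.} 16, 2003.
\item E.~M.~Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math.\ J.} 17, 1976.
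\item S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann.\ Statist.} 42, 2014.
\item X.~Cheng, F.~Otto, M.~Palmieri and A.~Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.
\item L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\item J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math.\ J.} 172, 2023.
\item Q.~Han and J.~A.~Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.
\item S.~Hanneke, A.~Kontorovich and G.~Kornowski. Near-optimal learning with average H\"older smoothness. arXiv:2302.06005, 2023.
\item S.~Hou, P.~Kassraie, A.~Kratsios, A.~Krause and J.~Rothfuss. Instance-dependent generalization bounds via optimal transport. \emph{J.\ Mach.\ Learn.\ Res.} 24, 2023.
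\item K.~Kawaguchi, Z.~Deng, K.~Luh and J.~Huang. Robustness implies generalization via data-dependent generalization bounds. \emph{ICML}, 2022.
\item B.~Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab.\ Stat.} 24, 2020.
\item G.~Kur, F.~Gao, A.~Guntuboyina and B.~Sen. Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann.\ Statist.} 52, 2024.
\item M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\item T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
\item J.~Nash. $C^1$ isometric imbeddings. \emph{Ann.\ of Math.} 60, 1954.
\item N.~Schreuder. Bounding the expectation of the supremum of empirical processes indexed by H\"older classes. arXiv:2003.13530, 2020.
\item P.~Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica} 6, 1986.
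\item M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. Springer, 2021.
\item T.~Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. \emph{Rev.\ Mat.\ Iberoam.} 37, 2021.
\item K.~Than, D.~Phan and G.~Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.
\item A.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\item H.~Xu and S.~Mannor. Robustness and generalization. \emph{Mach.\ Learn.} 86, 2012.
\end{list}}

\end{document}
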